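\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def \N {\mathbb{N}}
\def \R {\mathbb{R}}
\def \Z {\mathbb{Z}}
\def \E {\mathbb{E}}
\def \e {\varepsilon}
\def \d {\delta}
\def \s {\sigma}
\def \ka {\kappa}
\def \la {\lambda}
\def \one {\mathbf{1}}
\def \Col {{\rm Col}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}
\title[Paving in symmetric norms]
  {Paving large matrices in symmetric norms: an approach through the cut norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kadison--Singer paving problem in symmetric sequence spaces.
We show that if the Boyd indices of a symmetric norm lie strictly between
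$1$ and $\infty$, then every matrix with zero diagonal can be cut into a
bounded number of principal submatrices, each of a small fraction of the
original operator norm. One partition works simultaneously for all symmetric
norms that obey given dilation bounds. The condition on the indices is
optimal: every other pair of Boyd indices is attained by a norm for which
paving fails. The proof uses only the cut norms of the submatrices. It is
based on a nonlinear version of Weaver's partition theorem, which we prove by
entropy estimates and vector balancing.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the decay of operator norms under passing to submatrices.
Rudelson and Vershynin \cite{RV} determined this decay for random submatrices
in two cases. For the cut norm their estimate is free of the dimension, and
its error term involves the sum of the Euclidean lengths of the columns. For
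the spectral norm a logarithmic factor is unavoidable.

Well chosen submatrices do better than random ones. Marcus, Spielman and
Srivastava \cite{MSS} proved Anderson's paving conjecture \cite{A}, and thereby
solved the Kadison--Singer problem: the coordinates of a matrix with zero
diagonal can be partitioned into a bounded number of sets, on each of which
the spectral norm is small. Two questions arise:
\begin{enumerate}
\item which norms, other than the Euclidean one, admit such partitions?
\item does the partition have to depend on the norm?
\end{enumerate}
We address both questions for the norms that are invariant under permutations
and changes of signs of the coordinates. It turns out that a good partition
can be obtained from the cut norms and the column lengths considered in
\cite{RV}, with no use of spectral theory.

\subsection{Symmetric norms: simultaneous paving}

A {\em symmetric norm} $X$ is a norm on the finitely supported real sequences
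which is invariant under permutations and changes of signs. We write
$\|A\|_X$ for the operator norm of a finite square matrix $A$ on $X$.
Let $D_h$ be the dilation, which repeats each coordinate $h$ times. Given
$0<\ka\le 1/2$ and $M\ge1$, we call $X$ {\em $(\ka,M)$-regular} if
\begin{equation}\label{regular}
  M^{-1}h^{\ka}\|x\|_X \le \|D_hx\|_X \le Mh^{1-\ka}\|x\|_X
  \qquad\text{for all $x$ and all $h\in\N$}.
\end{equation}
Every symmetric norm satisfies these inequalities with $\ka=0$ and $M=1$.
So regularity only asks for some power gain over the trivial bounds.

\begin{theorem}\label{t: paving}
  Let $0<\ka\le1/2$ and $M\ge1$. There is $C=C(\ka,M)$ such that the
  following holds. Let $A$ be a real $n\times n$ matrix with zero diagonal, and
  let $0<\e\le1/2$. Then $\{1,\ldots,n\}$ can be partitioned into at most
  $\e^{-C}$ sets so that
  $$
    \|A|_{\s\times\s}\|_X \le \e\,\|A\|_X
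  $$
  for every set $\s$ of the partition and every $(\ka,M)$-regular symmetric
  norm $X$.
\end{theorem}

\begin{remark}[Examples]
  The Lorentz spaces $\ell_{p,r}$ with $1<p<\infty$, $1\le r\le\infty$, the
  reflexive Orlicz sequence spaces, and all superreflexive spaces with a
  symmetric basis are regular for suitable $\ka$ and $M$, see
  \cite[Section 2.b]{LT}. No separation from the exponent $2$ is required. The
  theorem applies to weak $\ell_2$, and to norms that resemble $\ell_{3/2}$ at
  some scales and $\ell_3$ at others.
\end{remark}

\begin{remark}[One partition]
  The partition is chosen before the norm. For example, one partition serves
  all $\ell_p$ norms with $\ka\le1/p\le1-\ka$, and the number of sets is
  bounded uniformly over this range, which includes $p=2$. Note that the right
  hand side contains the norm of $A$ on the same space $X$. Interpolation
  would only give the norms on two endpoint spaces, which can be arbitrarily
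  larger.
\end{remark}

\begin{remark}[Earlier results]
  For $X=\ell_2$, Theorem~\ref{t: paving} is the theorem of \cite{MSS}, which
  we do not use. In that case the optimal number of sets is of order
  $\e^{-2}$ \cite{RS}, and polynomial time algorithms for the Kadison--Singer
  problem are now known \cite{EJ,JSS}, see also \cite{K}. We obtain neither the
  optimal exponent nor an efficient algorithm. For operators on $\ell_p$,
  Bourgain and Tzafriri \cite{BT1,BT2} found one good principal submatrix of
  proportional size. Results in other directions include paving in the Schatten
  norms with $p>2$, due to Schechtman \cite{Sc}, and a $p$-th moment analogue of
  the two-set partition theorem of \cite{MSS}, due to Dai and Kosov \cite{DK}.
\end{remark}

As usual, paving yields a partition form of restricted invertibility.

\begin{corollary}\label{c: invertibility}
  Let $A$ be a bounded operator on the completion of a $(\ka,M)$-regular
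  symmetric norm, and let $|A_{ii}|\ge\d>0$ for all $i$. Then $\N$ can be
  partitioned into at most $(4\|A\|/\d)^{C(\ka,M)}$ sets $\s$ such that each
  $A|_{\s\times\s}$ is invertible, with the inverse of norm at most $2/\d$.
\end{corollary}

\subsection{The Boyd indices: optimality}

The Boyd indices $1\le p_X\le q_X\le\infty$ of a symmetric norm are given by
$$
  \frac1{p_X}=\lim_{h\to\infty}\log_h\sup_{x\ne0}\frac{\|D_hx\|_X}{\|x\|_X},
  \qquad
  \frac1{q_X}=\lim_{h\to\infty}\log_h\inf_{x\ne0}\frac{\|D_hx\|_X}{\|x\|_X}.
$$
Thus $X$ is regular for some $\ka$ and $M$ exactly when $p_X>1$ and
$q_X<\infty$. Let us say that $X$ has the {\em paving property} if for every
$\e>0$ there is $k$ such that every square matrix $A$ with zero diagonal
admits a partition into at most $k$ sets $\s$ with
$\|A|_{\s\times\s}\|_X\le\e\|A\|_X$.

\begin{theorem}\label{t: Boyd}
  Let $1\le p\le q\le\infty$. All symmetric norms with the Boyd indices $p,q$
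  have the paving property if and only if $p>1$ and $q<\infty$.
\end{theorem}

This theorem is about the indices. An individual norm with a trivial index may
still have the paving property, as $\ell_1$ and $\ell_\infty$ do (see
\cite{BT2}). We do not classify such norms.

\subsection{Level sets: splitting the rows}

In Weaver's form \cite{W}, the theorem of \cite{MSS} splits short rows of a
matrix $T$ into groups, each of which carries a small part of the quadratic
form $\|Tz\|_2^2$. Our main tool does the same for the level sets of $Tz$.
As in \cite{RV}, let $\|T\|_\Col$ be the sum of the Euclidean lengths of the
columns of $T$. For $a,b>0$ put
$$
  w_\ka(a,b)=\max\big(a^\ka b^{1-\ka},\,a^{1-\ka}b^\ka\big).
$$

\begin{theorem}\label{t: split}
  Let $0<\ka\le1/2$, $s=20/\ka$ and $\e\in(0,1)$. There is
  $\eta=\eta(\ka,\e)>0$ such that the following holds. Let $T$ be a real matrix
  such that
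  \begin{equation}\label{col}
    \max\big(\|T|_{I\times J}\|_\Col,\ \|(T|_{I\times J})^T\|_\Col\big)
    \le \eta\,w_\ka(|I|,|J|)
  \end{equation}
  for all nonempty sets of rows $I$ and of columns $J$. Then the rows can be
  partitioned into at most $4/\e$ sets $\s$, each of which satisfies, for all
  vectors $z$,
  \begin{equation}\label{level}
    \#\{i\in\s:\ |(Tz)_i|\ge2\}
    \le \e\Big(\sum_i\min(1,|(Tz)_i|)^s+\|z\|_1\Big).
  \end{equation}
\end{theorem}

The sum in \eqref{level} is over all rows. No operator norm of $T$ is assumed
to be bounded. For instance, \eqref{col} holds with $\ka=1/2$ if all rows and
columns of $T$ have length at most $\eta$.

Our proof of Theorem~\ref{t: split} uses a balancing lemma from the recent
solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL}, in the form
given by Karingula and Lovett \cite{KL}. It finds signs in any symmetric convex
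set that supports an almost translation invariant measure. Most of our work
goes into constructing such a measure. The main step, Lemma~\ref{l: compress},
shows that sums of arbitrarily many nonlinear images of $T$ have small metric
entropy. It combines a multiscale form of Maurey's empirical method \cite{P}
with signed hashing as in \cite{CCF}.

To deduce Theorem~\ref{t: paving}, we use \eqref{level} and duality to replace
a vector supported on $\s$ by a much smaller vector with almost the same image.
This step is in the spirit of the Hahn--Banach proofs of the dense model
theorem \cite{G,RTTV}. We make the replacement on both sides of the bilinear
form $\ip{Ax}{y}$. The errors then decay geometrically between different
levels of $x$ and $y$, and they can be summed in every regular norm.

\section{Notation}

The unit ball of $\ell_p$ in the relevant dimension is denoted by $B_p$, and
the nonincreasing rearrangement of $(|x_i|)$ by $(x_t^*)_{t\ge1}$. The {\em
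dyadic pieces} $x^{(a)}$, $a\ge0$, of a vector $x$ carry the coordinates whose
ranks in this rearrangement lie in $[2^a,2^{a+1})$. So $x=\sum_a x^{(a)}$, the
support of $x^{(a)}$ has at most $2^a$ points, and
$\|x^{(a)}\|_\infty\le x^*_{2^a}$. For a nonincreasing nonnegative sequence
$(c_t)$,
\begin{equation}\label{condensation}
  \sum_{a\ge0}2^ac_{2^a}\le2\sum_{t\ge1}c_t.
\end{equation}

Let $X$ be a symmetric norm and $X^*$ the dual norm. Then $\|x\|_X$ is monotone
in each $|x_i|$, averaging over disjoint blocks of coordinates is a
contraction, and $\|\one_I\|_X\|\one_I\|_{X^*}=|I|$. By averaging,
$$
  \|D_hy\|_{X^*}=\sup_{x\ne0}\frac{h\,\ip{x}{y}}{\|D_hx\|_X}.
$$
Hence $X^*$ is $(\ka,M)$-regular whenever $X$ is, and the Boyd indices of $X^*$
are the conjugate exponents of $q_X$ and $p_X$.

We use two functions, which act on vectors coordinatewise:
$$
  \Phi(t)=\min(1,|t|)^s,\qquad \varphi(t)=\min\big(1,(|t|-1)_+\big).
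$$
The exponent $s\ge2$ is fixed in each section. Note that $0\le\varphi\le\Phi$ and
$\Phi(t+u)\le2^s(\Phi(t)+\Phi(u))$.

Finally, $C$ denotes constants that depend only on $\ka$ and may change from
line to line.

\section{Paving}

In this section, we deduce Theorem~\ref{t: paving} from Theorem~\ref{t: split},
and we prove Theorem~\ref{t: Boyd}. Theorem~\ref{t: split} will be applied with
$\ka/2$ in place of $\ka$, so here we put
$$
  s=40/\ka,\qquad \alpha=s/(s-1).
$$
Thus $1/s<\ka$ and $1/\alpha>1-\ka$.

\subsection{A weighted cut norm}

The cut norm is equivalent to the norm $\ell_\infty\to\ell_1$. We define
$$
  \|A\|_{(\ka)}=\max_{I,J\ne\emptyset}
  \frac{\|A|_{I\times J}\|_{\infty\to1}}{w_\ka(|I|,|J|)}.
$$
This is the only norm of $A$ that enters the construction of the partition.

\begin{lemma}\label{l: cut}
  If $X$ is $(\ka,M)$-regular, then $\|A\|_{(\ka)}\le2M\|A\|_X$.
\end{lemma}

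\begin{proof}
We have $\|A|_{I\times J}\|_{\infty\to1}\le\|A\|_X\|\one_J\|_X\|\one_I\|_{X^*}$.
If $|J|\ge|I|$, then \eqref{regular} with $h=\lceil|J|/|I|\rceil$ gives
$\|\one_J\|_X\|\one_I\|_{X^*}\le Mh^{1-\ka}|I|\le2Mw_\ka(|I|,|J|)$.
If $|J|<|I|$, use \eqref{regular} for $X^*$ instead.
\end{proof}

The next lemma is the only place where the zero diagonal is used.

\begin{lemma}\label{l: first}
  Let $A$ have zero diagonal, $\|A\|_{(\ka)}\le1$, and $k\in\N$. Then the
  coordinates can be partitioned into at most $k$ sets $V$ so that each
  $A|_{V\times V}$ satisfies \eqref{col} with $\ka/2$ in place of $\ka$ and with
  $\eta=3k^{-1/4}$.
\end{lemma}

\begin{proof}
By Khinchine's inequality, $\|B\|_\Col\le\sqrt2\,\|B\|_{\infty\to1}$ for every
matrix $B$. So the left hand side of \eqref{col} for $A$ is at most
$\sqrt2\,w_\ka(|I|,|J|)$. Taking $I=J$, we see that every nonempty set $I$
contains an element $i$ with $\sum_{j\in I}(A_{ij}^2+A_{ji}^2)\le8$. Removing
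such elements one at a time, we can order the coordinates so that
$\sum_{j<i}(A_{ij}^2+A_{ji}^2)\le8$ for all $i$.

Color the coordinates in this order with $k$ colors, giving $i$ a color that
contributes at most $8/k$ to its sum. Let $I,J$ lie in one color class, and let
$m=\max(|I|,|J|)$. The squared Frobenius norm of $A|_{I\times J}$ is at most
$8|I\cup J|/k\le16m/k$. By the Cauchy--Schwarz inequality, the left hand side
of \eqref{col} is at most $4m/\sqrt k$. It remains to take the geometric mean of
the two bounds, since $m\,w_\ka(|I|,|J|)=w_{\ka/2}(|I|,|J|)^2$.
\end{proof}

\subsection{Small vectors with almost the same image}

\begin{lemma}\label{l: model}
  For every $\d\in(0,1)$ there is $\e=\e(\ka,\d)\in(0,1)$ with the following
  property. Let $\|T\|_{(\ka)}\le1$, and let a set of rows $\s$ satisfy
  \eqref{level}. Let $x$ be supported on at most $m$ points of $\s$, and
  $\|x\|_\infty\le1$. Then there is a vector $\tilde x$ such that
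  $$
    \|\tilde x\|_\infty\le\d,\qquad \|\tilde x\|_\alpha\le\d m^{1/\alpha},
    \qquad \|T^T(x-\tilde x)\|_s\le\d m^{1/s}.
  $$
\end{lemma}

\begin{proof}
We first claim that if $\|z\|_\infty\le h\le1$, then
\begin{equation}\label{low}
  \sum_i\Phi((Tz)_i)\le Ch^{1/(1-\ka)-\alpha}\,\|z\|_\alpha^\alpha.
\end{equation}
Let $z\ne0$ and $\rho=\|z\|_\alpha^\alpha/h^\alpha$, so that
$z_t^*\le h\min(1,(\rho/t)^{1/\alpha})$. The ratio $w_\ka(u,t)/w_\ka(\rho,t)$
is at most $(u/\rho)^\ka$ for $u\le\rho$, and at most $(u/\rho)^{1-\ka}$ for
$u\ge\rho$. Splitting $z$ into dyadic pieces and using $1/\alpha>1-\ka$, we get
$$
  t\,(Tz)^*_t\le\sum_{a\ge0}z^*_{2^a}\,w_\ka(2^a,t)\le Ch\,w_\ka(\rho,t).
$$
Therefore
$$
  \sum_i\Phi((Tz)_i)
  \le\sum_{\theta\in\{\ka,1-\ka\}}\int_0^\infty\Phi\big(Ch(\rho/t)^\theta\big)\,dt
  \le C\rho\,h^{1/(1-\ka)},
$$
which is \eqref{low}. The exponent of $h$ in \eqref{low} is positive.

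Now write an arbitrary $z$ as $z'+z''$, where $z''$ carries the coordinates of
absolute value at most $h$. If $|(Tz)_i|\ge3$, then $|(Tz')_i|\ge2$ or
$\Phi((Tz'')_i)=1$. We apply \eqref{level} to $z'$ and \eqref{low} to $z''$,
noting that $\|z'\|_1\le h^{1-\alpha}\|z\|_\alpha^\alpha$ and
$\Phi(Tz')\le2^s(\Phi(Tz)+\Phi(Tz''))$. Given $\e_1>0$, we can choose first $h$
and then $\e$ so that
$$
  \#\{i\in\s:\ |(Tz)_i|\ge3\}
  \le\e_1\Big(\sum_i\Phi((Tz)_i)+\|z\|_\alpha^\alpha\Big)
  \qquad\text{for all $z$}.
$$
Apply this to $z/t$ and integrate over $t\ge1$. With $y=Tz$ we obtain
\begin{equation}\label{integrated}
  \sum_{i\in\s}(|y_i|-3)_+
  \le C\e_1\Big(\sum_i\min(|y_i|,|y_i|^s)+\|z\|_\alpha^\alpha\Big).
\end{equation}

The support function of the body $B=B_\infty\cap m^{1/\alpha}B_\alpha$ is
$$
  N(y)=\min_{y=y'+y''}\big(\|y'\|_1+m^{1/\alpha}\|y''\|_s\big).
$$
The lemma states that $T^Tx\in\d\,(T^TB+m^{1/s}B_s)$. By separation, it suffices
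to show that
\begin{equation}\label{separation}
  \ip{x}{Tz}\le\d\,\big(N(Tz)+m^{1/s}\|z\|_\alpha\big)\qquad\text{for all $z\ne0$}.
\end{equation}
Put $R=4/\d$, and scale $z$ so that the expression in parentheses equals $Rm$.
Then $\|z\|_\alpha^\alpha\le R^\alpha m$, and $y=Tz$ splits as $y'+y''$ with
$\|y'\|_1\le Rm$ and $\|y''\|_s^s\le R^sm$. Since
$\min(|y_i|,|y_i|^s)\le2|y_i'|+2^s|y_i''|^s$, inequality \eqref{integrated}
gives $\ip{x}{y}\le3m+C\e_1R^sm$. For small $\e_1$ this is at most $4m=\d Rm$,
which proves \eqref{separation}.
\end{proof}

The errors will be summed by means of the following estimate, which is of the
kind familiar from Boyd's interpolation theorem. Put
$$
  \Gamma(a,b)=2^{\min(a,b)+|a-b|/s}
  =\min\big(2^{a/\alpha+b/s},\,2^{a/s+b/\alpha}\big).
$$

\begin{lemma}\label{l: sum}
  If $X$ is $(\ka,M)$-regular, then for all $x$ and $y$
  $$
    \sum_{a,b\ge0}\Gamma(a,b)\,x^*_{2^a}\,y^*_{2^b}\le CM\,\|x\|_X\|y\|_{X^*}.
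  $$
\end{lemma}

\begin{proof}
Fix $d\ge0$. By \eqref{condensation} and \eqref{regular},
$$
  \sum_{a\ge0}2^{a+d}x^*_{2^a}y^*_{2^{a+d}}\le2\ip{D_{2^d}x^*}{y^*}
  \le2M2^{d(1-\ka)}\|x\|_X\|y\|_{X^*}.
$$
So the terms with $b=a+d$ contribute at most
$2M2^{d(1/s-\ka)}\|x\|_X\|y\|_{X^*}$, which is summable in $d$. For the terms
with $a>b$, exchange $X$ and $X^*$.
\end{proof}

\subsection{Proof of Theorem \ref{t: paving}}

It suffices to treat $\e=1/2$ with a number of sets that depends only on $\ka$
and $M$. The general case follows by repeating this
$\lceil\log_2(1/\e)\rceil$ times inside each set. We can assume that
$\|A\|_{(\ka)}=1$.

Let $\d=\d(\ka,M)$ be small. Take $\e(\ka,\d)$ from Lemma~\ref{l: model}, and
the corresponding $\eta$ from Theorem~\ref{t: split} for $\ka/2$. Partition the
coordinates by Lemma~\ref{l: first} with $3k^{-1/4}\le\eta$. For each part $V$,
apply Theorem~\ref{t: split} to $B=A|_{V\times V}$ and to $B^T$, and take the
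common refinement of the two partitions of $V$. The total number of sets is
bounded in terms of $\ka$ and $M$.

Let $\s\subset V$ be one of these sets, and let $X$ be any $(\ka,M)$-regular
norm. Let $x,y$ be supported on $\s$, with $\|x\|_X=\|y\|_{X^*}=1$.
Lemma~\ref{l: model} for $T=B^T$ decomposes each dyadic piece as
$x^{(a)}=\tilde x_a+u_a$, where
\begin{gather*}
  \|\tilde x_a\|_\infty\le\d x^*_{2^a},\qquad
  \|\tilde x_a\|_\alpha\le\d\,2^{a/\alpha}x^*_{2^a},\\
  \|u_a\|_\alpha\le2\cdot2^{a/\alpha}x^*_{2^a},\qquad
  \|Bu_a\|_s\le\d\,2^{a/s}x^*_{2^a}.
\end{gather*}
Similarly $y^{(b)}=\tilde y_b+v_b$, with $B^T$ in place of $B$. Let
$\tilde x,u,\tilde y,v$ denote the sums of these vectors over $a$ or $b$.

For an arbitrary vector $z$, H\"older's inequality gives
$|\ip{\tilde x_a}{z^{(b)}}|\le\d\,\Gamma(a,b)\,x^*_{2^a}z^*_{2^b}$. Here we use
the $\ell_\alpha$ bound on $\tilde x_a$ if $a\le b$, and the $\ell_\infty$ bound
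if $a>b$. So Lemma~\ref{l: sum} implies that
$$
  \|\tilde x\|_X\le CM\d,\qquad\text{and likewise}\qquad
  \|\tilde y\|_{X^*}\le CM\d.
$$
The remainders can be paired in two ways:
$$
  |\ip{Bu_a}{v_b}|
  \le\min\big(\|Bu_a\|_s\|v_b\|_\alpha,\ \|u_a\|_\alpha\|B^Tv_b\|_s\big)
  \le2\d\,\Gamma(a,b)\,x^*_{2^a}y^*_{2^b}.
$$
By Lemmas \ref{l: sum} and \ref{l: cut}, we get
$|\ip{Bu}{v}|\le CM\d\le CM^2\d\|A\|_X$. Finally,
$$
  \ip{Ax}{y}=\ip{B\tilde x}{y}+\ip{Bx}{\tilde y}-\ip{B\tilde x}{\tilde y}
  +\ip{Bu}{v}.
$$
As $\|B\|_X\le\|A\|_X$, we conclude that $|\ip{Ax}{y}|\le CM^2\d\|A\|_X$. This is
at most $\|A\|_X/2$ for a suitable $\d$.
\qed

\begin{proof}[Proof of Corollary \ref{c: invertibility}]
Let $D$ be the diagonal part of $A$. Then $\|A-D\|\le2\|A\|$. Apply
Theorem~\ref{t: paving} with $\e=\d/(4\|A\|)$ to the finite sections of $A-D$.
By compactness, there is a partition of $\N$ with the same bound on the number
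of sets such that $\|(A-D)|_{\s\times\s}\|\le\d/2$ for each $\s$. Since
$\|D^{-1}\|\le1/\d$, the Neumann series gives the inverse.
\end{proof}

\subsection{Optimality}

Let $\psi\not\equiv0$ be a nondecreasing concave function on $[0,\infty)$ with
$\psi(0)=0$. It defines the Lorentz norm
\begin{equation}\label{Lorentz}
  \|x\|_\psi=\sum_{t\ge1}x^*_t\,(\psi(t)-\psi(t-1))
  =\int_0^\infty\psi\big(\#\{i:|x_i|>u\}\big)\,du.
\end{equation}

\begin{proposition}\label{p: failure}
  Assume that $\psi$ is unbounded, and that for every $r$ there are arbitrarily
  large integers $m$ with $\psi(m^r)\le2\psi(m)$. Then for every $k$ there is a
  matrix $A\ne0$ with zero diagonal such that every partition into at most $k$
  sets has a set $\s$ with $\|A|_{\s\times\s}\|_\psi\ge\frac18\|A\|_\psi$.
\end{proposition}

\begin{proof}
We use a tree, as in the classical constructions of sparse graphs with large
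chromatic number. The assumptions imply that $\psi(t)/t\to0$. So there are
integers $1\le m_1<\cdots<m_k$ such that, from one index to the next,
$\psi(m_l)$ at least doubles and $\psi(m_l)/m_l$ at least halves. Summing two
geometric series, we see that
\begin{equation}\label{geometric}
  \sum_{l=1}^k\psi(m_l)\min(1,t/m_l)\le4\psi(t)\qquad\text{for all $t>0$}.
\end{equation}

The coordinates are arranged in disjoint blocks of size $km$, where
$m>\max(m_k,k)$. There is one block of generation $1$. For $l\le k$, a block
of generation $l$ has one child block for each of its subsets of size $m_l$. The
total number of coordinates is $n\le m^r$ with $r=3+2km_k$. So we can choose
$m$ such that $\psi(n)\le2\psi(m)$.

A block of generation $l+1$ determines subsets $W_1,\ldots,W_l$ of its
ancestors. Let all rows of $A$ in this block be equal to
$$
  \sum_{j=1}^l\frac{\psi(m_j)}{m_j}\,\one_{W_j}.
$$
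The rows of the first block are zero. Then $A$ has zero diagonal. By
\eqref{geometric} and \eqref{Lorentz}, $\|Ax\|_\infty\le4\|x\|_\psi$. Hence
$\|A\|_\psi\le4\psi(n)\le8\psi(m)$.

Given a coloring with $k$ colors, walk down the tree. In the current block, of
generation $l$, select a color that occurs at least $m$ times. If $l\le k$,
choose a set $W_l$ of $m_l$ coordinates of this color in the block, and pass to
the corresponding child. Among the $k+1$ visited blocks there are two, of
generations $j<l$, with the same selected color. Let $\s$ be the class of this
color. The vector $\one_{W_j}$ is supported on $\s$ and has norm $\psi(m_j)$.
Its image equals $\psi(m_j)$ on at least $m$ coordinates of $\s$. Thus
$\|A|_{\s\times\s}\|_\psi\ge\psi(m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t: Boyd}]
Sufficiency follows from Theorem~\ref{t: paving}. For necessity, fix
$p\in[1,\infty]$. Define a continuous function $f$ by $f(t)=t$ on $[0,1]$, and
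on $[1,\infty)$ by alternating pieces of two kinds. On the $i$-th flat piece $f$
is constant, and this piece contains an interval $[t_i,t_i^{\,i}]$ with
$t_i\in\N$. The endpoints of the $i$-th rising piece have ratio $e^i$. On this
piece $f(t)$ is proportional to $t^{1/p}$, or to $t^{1/i}$ if $p=\infty$.

Since $f$ is nondecreasing and $f(t)/t$ is nonincreasing, its least concave
majorant satisfies $f\le\psi\le2f$. So Proposition~\ref{p: failure} applies to
$\psi$. By \eqref{Lorentz}, the supremum and the infimum of
$\|D_hx\|_\psi/\|x\|_\psi$ are those of $\psi(ht)/\psi(t)$ over $t\in\N$. Hence
the Boyd indices are $p$ and $\infty$.

Transposition shows that the dual norm also fails the paving property. Its
indices are $1$ and the conjugate exponent of $p$. This covers all pairs with a
trivial index.
\end{proof}

\section{Splitting the rows}

In this section, we prove Theorem~\ref{t: split}. We put $s=20/\ka$ and
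$\beta=\ka/8$, and we assume that $\eta\le1$.

\subsection{Almost invariant measures}

A {\em measure} will mean a finitely supported probability measure. Let
$$
  \Delta(P,v)=\frac12\sum_x|P(x+v)-P(x)|.
$$
This quantity is convex in $P$ and subadditive in $v$. It does not increase when
$P$ is convolved with another measure. The following lemma and its proof are
from \cite{KL}, after \cite{GFL}. We include the argument for completeness.

\begin{lemma}\label{l: balance}
  Let $P$ be a measure on $\R^d$ with mean $\mu$, and let
  $\Delta(P,6v_i)\le1/3$ for $i=1,\ldots,m$. Then there are signs $\xi_i$ such
  that $\mu+\sum_i\xi_iv_i$ lies in the convex hull of the support of $P$.
\end{lemma}

\begin{proof}
We use induction on $m$ for all $d$ at once, the case $m=0$ being trivial. Let
$v=3v_m$, and define a measure $P'$ on $\R^d\times\{0,1\}$ by
\begin{align*}
  P'(x,0)&=\tfrac12\max\big(P(x+v),P(x-v)\big),\\
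  P'(x,1)&=\tfrac12\min\big(P(x+v),P(x-v)\big).
\end{align*}
Its mean is $(\mu,b)$, where $b=\frac12(1-\Delta(P,2v))\ge1/3$. Sorting a pair
of numbers is a contraction in $\ell_1$, so $\Delta(P',(u,0))\le\Delta(P,u)$ for
all $u$. By induction, for some $z=\mu+\sum_{i<m}\xi_iv_i$ the point $(z,b)$ is
a convex combination of points in the support of $P'$.

For a point $(x,1)$ in this combination, both $x+v$ and $x-v$ lie in the support
of $P$. Such points have total weight $b$. For a point $(x,0)$, at least one of
$x\pm v$ does. So there is $a$ with $|a|\le1-b\le2/3$ such that $z+(a+t)v$ lies
in the convex hull of the support of $P$ for all $|t|\le b$. We can choose $t$ so
that $a+t=\pm1/3$.
\end{proof}

Large subsets of a discrete cube produce measures that are almost invariant in
most coordinate directions. Passing to differences is the usual device of the
partial coloring method \cite{Sp}.

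\begin{lemma}\label{l: smooth}
  Let $\gamma\in(0,1)$, and let $N\ge4/\gamma^3$ be an integer. Let
  $S\subset\{-N,\ldots,N\}^n$ have at least $e^{-\gamma^3n/4}(2N+1)^n$ elements.
  Then $S-S+B_\infty$ supports a symmetric measure $P$ with
  $\sum_{i=1}^n\Delta(P,e_i)\le2\gamma n$.
\end{lemma}

\begin{proof}
Start with the uniform measure $P$ on $S$. As long as there is a coordinate $i$
that has not been used and has $\Delta(P,e_i)>\gamma$, use it: replace $P$ by the
average of $P$ and its translate by $e_i$. The gain in the Shannon entropy is the
mean of the relative entropies of these two measures with respect to their
average. By Pinsker's inequality, it is at least $\gamma^2/2$.

The support stays in $S+\{0,1\}^n$, so the entropy never exceeds $n\log(2N+2)$.
The total gain is thus at most $\gamma^3n/2$, and at most $\gamma n$ coordinates
are used. At the end all other coordinates have $\Delta(P,e_i)\le\gamma$. It
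remains to convolve the final measure with its reflection.
\end{proof}

\subsection{Grading the columns}

We shall treat groups of rows of sizes $1,2,4,\ldots$ separately. The term
$\|z\|_1$ in \eqref{level} has to be shared among these groups, and the
following notion serves this purpose.

A matrix with $n$ rows is {\em graded} if it satisfies \eqref{col}, each column
is declared either light or heavy, and each column $j$ has an integer {\em depth}
$d_j\ge0$, so that for every $d$:
\begin{enumerate}
\item[(L)] there are at most $8\cdot2^dn$ light columns of depth $d$, and their
  lengths are at most $\eta\,2^{-4\beta d}$;
\item[(H)] there are at most $6\cdot2^{-d}n$ heavy columns of depth $d$, and
  their lengths are at most $\sqrt\eta\,2^d$.
\end{enumerate}

\begin{lemma}\label{l: grade}
  Let $T$ satisfy \eqref{col}, and let its rows be partitioned into sets
  $R_0,\ldots,R_{l_0}$ with $|R_l|=2^l$. Then the submatrices $T|_{R_l}$ can be
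  graded, with depths $d_{lj}$, so that $\sum_l2^{-\beta d_{lj}}\le C$ for every
  column $j$.
\end{lemma}

\begin{proof}
Let $\nu_{lj}$ be the length of the column $j$ in $T|_{R_l}$, and let $r_{lj}$ be
its position when these lengths are listed in nonincreasing order. By
\eqref{col},
\begin{equation}\label{rank}
  \nu_{lj}\le\eta\,(2^l/r_{lj})^\ka\ \text{ if $r_{lj}\ge2^l$},\qquad
  \nu_{lj}\le\eta\,2^l/r_{lj}\ \text{ if $r_{lj}\le2^l$}.
\end{equation}
For an integer $t\ge0$, let $J_t$ be the set of all $j$ such that
$r_{lj}\le2^{(t+l)/2}$ for some $l\le t$. These sets increase, they exhaust the
columns, and $|J_t|\le4\cdot2^t$. Let $t_j$ be the least $t$ with $j\in J_t$.

Fix $l$ and let $n=2^l$. If $t_j>l$, declare $j$ light, of depth $d=t_j-l-1$.
Such columns lie in $J_{l+d+1}\setminus J_{l+d}$. So there are at most
$8\cdot2^dn$ of them, and $r_{lj}>2^{l+d/2}$. Now (L) follows from \eqref{rank}.

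If $t_j\le l$, declare $j$ heavy. Its depth is the least $d\ge l-t_j$ such that
$\nu_{lj}\le\sqrt\eta\,2^d$. A heavy column of depth $d$ either lies in
$J_{l-d}$, or has $d\ge1$ and $\nu_{lj}>\sqrt\eta\,2^{d-1}$. In the latter case
$r_{lj}\le2\cdot2^{-d}n$ by \eqref{rank}. This gives (H).

In both cases $d_{lj}\ge|l-t_j|-1$, which proves the last assertion.
\end{proof}

For a graded matrix $T$, we define the {\em cost} of a vector $z$ as
$$
  F(z)=\sum_i\Phi((Tz)_i)+\sum_j2^{-\beta d_j}|z_j|.
$$

\subsection{Entropy of sums of nonlinear images}

\begin{lemma}\label{l: compress}
  For all $L\ge1$ and $\d\in(0,1)$ there is $\eta_0=\eta_0(\ka,L,\d)>0$ with the
  following property. Let $T$ be a graded matrix with $n$ rows and
  $\eta\le\eta_0$. Then there is a set $\mathcal N\subset\R^n$ with
  $|\mathcal N|\le e^{\d n}$ such that for every finite sum
  $$
    U=\sum_\la\varphi(Tz_\la)\qquad\text{with}\qquad\sum_\la F(z_\la)\le Ln,
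  $$
  some $\hat U\in\mathcal N$ satisfies
  $\sum_i\min(1,|U_i-\hat U_i|)\le\d n$.
\end{lemma}

The number of summands is not bounded, so we cannot describe them one by one.
We shall split each $Tz_\la$ into increasingly sparse pieces, and record only
signed sums of such pieces over random groups of summands. Sparser pieces are
recorded with finer groups. A typical row meets at most one significant summand
in a group, and the others can be removed by thresholding.

\begin{proof}
We choose a small $\theta\in(0,1/6)$, then a large integer $B$, and then a small
$\eta_0$. All of them depend only on $\ka,L,\d$. We construct a random vector
$\hat U$ with small expected error and a short expected description. The columns
of $T$ are denoted by $T_j$.

\smallskip
{\em Step 1: rounding.}
Let $\rho_{id}$ be the length of the row $i$ restricted to the heavy columns of
depth $d$. By \eqref{col} and (H),
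$\sum_i\rho_{id}\le6\eta\,2^{-8\beta d}n$. Call the row $i$ {\em good} if
$\rho_{id}\le\sqrt\eta\,2^{-4\beta d}$ for all $d$. All but $C\sqrt\eta\,n$ rows
are good.

Put $\tau_j=\eta^{-1/4}2^{2\beta d_j}$. By (L) and (H),
$\|\tau_jT_j\|_2\le4^{d_j}$. Round each $z_{\la j}/\tau_j$ to one of the two
adjacent integers $\zeta_{\la j}$, independently and preserving the mean. Then
$\E|\zeta_{\la j}|=|z_{\la j}|/\tau_j$, and the variance of
$\tau_j\zeta_{\la j}$ is at most $\tau_j|z_{\la j}|$. Let
$f_\la=\sum_j\zeta_{\la j}\tau_jT_j$. We claim that
\begin{equation}\label{rounding}
  \E\sum_\la\sum_{i\text{ good}}\Phi\big((f_\la-Tz_\la)_i\big)\le C\eta^{3/4}Ln.
\end{equation}

Fix $\la$ and omit it from the notation. The light columns contribute to $f-Tz$
a vector whose expected squared length is at most
$$
  \sum_{j\text{ light}}\|T_j\|_2^2\,\tau_j|z_j|
  \le\eta^{3/4}\sum_j2^{-\beta d_j}|z_j|.
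$$
The heavy columns of depth $d$ contribute to a good row $i$ the sum $Y_{id}$ of
the independent centered variables $T_{ij}(\tau_j\zeta_j-z_j)$. The sum of the
squares of these variables is always at most
$\eta^{-1/2}2^{4\beta d}\rho_{id}^2\le2^{-4\beta d}$. By symmetrization and
Khinchine's inequality,
$$
  \E|Y_{id}|^s\le C\,2^{-2\beta(s-2)d}\sum_jT_{ij}^2\,\tau_j|z_j|,
$$
where $j$ runs over the heavy columns of depth $d$. Summing over the good rows
and using (H), we get, with the same range of $j$,
$$
  2^{\beta sd}\sum_{i\text{ good}}\E|Y_{id}|^s
  \le C\eta^{3/4}\,2^{(2+7\beta-\beta s)d}\sum_j2^{-\beta d_j}|z_j|.
$$
Here $2+7\beta-\beta s<0$, since $\beta s=5/2$ and $\beta\le1/16$. By H\"older's
inequality, $|\sum_dY_{id}|^s\le C\sum_d2^{\beta sd}|Y_{id}|^s$. As
$\Phi(t)\le\min(t^2,|t|^s)$, this proves \eqref{rounding}. In particular,
\begin{equation}\label{mass}
  \E\sum_\la\sum_{i\text{ good}}\Phi(f_\la(i))\le CLn.
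\end{equation}

\smallskip
{\em Step 2: a sequence of sparser pieces.}
Regard the term $\zeta_{\la j}\tau_jT_j$ as $|\zeta_{\la j}|$ particles that
belong to $\la$, each with the value ${\rm sign}(\zeta_{\la j})\,\tau_jT_j$.
These particles are born at time $d_j$. At each integer time $k\ge d_j$, a living
particle tosses a fair coin, and either dies or doubles its value. It {\em emits}
its current value if it dies, and minus its current value if it doubles. Almost
surely every particle dies, and its emissions add up to its initial value. Let
$h_\la^k$ be the sum of the emissions of the particles of $\la$ at time $k$.
Then
$$
  f_\la=\sum_{k\ge0}h_\la^k,
$$
with finitely many nonzero terms.

Let $m_k$ be the number of all particles that toss a coin at time $k$. A particle
born at time $d\le k$ does so with probability $2^{d-k}\le2^{\beta(d-k)}$. Hence
\begin{equation}\label{particles}
  \E m_k\le\sum_{\la,j}2^{\beta(d_j-k)}|z_{\la j}|/\tau_j
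  \le2^{-\beta k}\eta^{1/4}Ln.
\end{equation}
Given the past, the emissions at time $k$ are independent and symmetric, and
their lengths are at most $4^k$. Therefore
\begin{equation}\label{energy}
  \E\sum_\la\|h_\la^k\|_2^2\le16^kLn.
\end{equation}

\smallskip
{\em Step 3: thresholding.}
Let $\theta_k=4^{-k}\theta$ and $S_k(t)={\rm sign}(t)(|t|-\theta_k)_+$. The
function $S_k$ is odd and $1$-Lipschitz. Define vectors $g_\la^k$, equal to zero
for large $k$, by the downward recursion
$$
  g_\la^k=S_k(g_\la^{k+1}+h_\la^k).
$$
Then
\begin{equation}\label{drift}
  \Big\|g_\la^k-\sum_{l\ge k}h_\la^l\Big\|_\infty\le\frac43\,\theta_k.
\end{equation}
If $g_\la^k(i)\ne0$, then \eqref{drift} for $k+1$ gives
$|\sum_{l\ge k}h_\la^l(i)|>2\theta_k/3$. In this case $|f_\la(i)|>\theta_k/3$ or
$|\sum_{l<k}h_\la^l(i)|>\theta_k/3$. The numbers of such pairs $(\la,i)$ are
controlled by \eqref{mass} and \eqref{energy} respectively. So there is
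$C_1=C_1(\ka,L,\theta)\ge1$ such that the quantities
$$
  V_k(i)=\#\{\la:\ g_\la^k(i)\ne0\}+\sum_\la h_\la^k(i)^2
$$
satisfy $\E\sum_{i\text{ good}}V_k(i)\le C_1^{k+1}n$ for all $k$. Put
$\Lambda=2C_1/\theta$. Call a good row {\em typical} if
$V_k(i)\le\Lambda^{k+1}$ for all $k$. By Markov's inequality, the expected number
of good rows that are not typical is at most $\theta n$.

\smallskip
{\em Step 4: hashing.}
Independently of everything above, give each $\la$ a uniform random sign
$\xi_\la$ and a uniform random infinite word in an alphabet of $B$ letters. For a
finite word $\omega$, write $\la\in\omega$ if the word of $\la$ begins with
$\omega$. If $\omega$ has length $|\omega|=k+1$, let
$$
  H_\omega=\sum_{\la\in\omega}\xi_\la h_\la^k,\qquad
  G_\omega=\sum_{\la\in\omega}\xi_\la g_\la^k.
$$
We reconstruct $U$ from the vectors $H_\omega$ alone. Define $\hat G_\omega$,
equal to zero for long words, and then $\hat U$, by
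$$
  \hat G_\omega=S_k\Big(H_\omega+\sum_{\omega'}\hat G_{\omega'}\Big),\qquad
  \hat U=\sum_{|\omega|=1}\varphi(\hat G_\omega),
$$
where $\omega'$ runs over the extensions of $\omega$ by one letter.

Condition on the randomness of Steps 1 and 2. Fix a typical row $i$ and omit it
from the notation. Fix $k$, and let $y_\la=g_\la^{k+1}+h_\la^k$ and
$$
  E_k=\sum_{|\omega|=k+1}\Big|S_k\Big(\sum_{\la\in\omega}\xi_\la y_\la\Big)
      -\sum_{\la\in\omega}\xi_\la S_k(y_\la)\Big|.
$$
By the Lipschitz property of $S_k$, the sum of $|\hat G_\omega-G_\omega|$ over
the words of length $k+1$ exceeds the same sum over the words of length $k+2$ by
at most $E_k$. Thus
\begin{equation}\label{propagation}
  \sum_{|\omega|=1}|\hat G_\omega-G_\omega|\le\sum_{k\ge0}E_k.
\end{equation}

Let $\pi=B^{-(k+1)}$. If $B\ge(4/\theta)^8$, then $\pi^{1/8}\le\theta_k$. Call
$\la$ {\em active} at time $k$ if $g_\la^{k+1}\ne0$ or $|h_\la^k|>\pi^{1/8}$.
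Every inactive $\la$ has $y_\la=h_\la^k$ and $S_k(y_\la)=0$. Since the row is
typical, the number of active $\la$ is at most $a=2\Lambda^{k+2}\pi^{-1/4}$. A
{\em collision} at time $k$ occurs if two active $\la$ share a word of length
$k+1$. Its probability is at most $a^2\pi$.

Let $Z_\omega$ be the sum of $\xi_\la h_\la^k$ over the inactive $\la\in\omega$.
With $V=\Lambda^{k+1}$, we have
$$
  \E Z_\omega^2\le\pi V,\qquad \E Z_\omega^4\le3\pi^2V^2+\pi^{5/4}V.
$$
If there is no collision at time $k$, then
$$
  E_k\le E_k':=\sum_{\la\text{ active}}|Z_{\omega(\la)}|
  +\theta_k^{-3}\sum_{|\omega|=k+1}Z_\omega^4,
$$
where $\omega(\la)$ is the word of length $k+1$ with $\la\in\omega(\la)$. Here we
used that $|S_k(t)|\le t^4/\theta_k^3$. The words of the active $\la$ are
independent of the variables $Z_\omega$, so
$$
  \E E_k'\le a\sqrt{\pi V}+\theta_k^{-3}\big(3\pi V^2+\pi^{1/4}V\big).
$$
Both this bound and $a^2\pi$ are at most $(C_2B^{-1/4})^{k+1}$, where
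$C_2=C_2(\theta,\Lambda)$. Choose $B$ so that the sum of these numbers over
$k\ge0$ is at most $\theta$.

Every $\la$ with $g_\la^0\ne0$ is active at time $0$. So, in the absence of
collisions, $\sum_{|\omega|=1}\varphi(G_\omega)=\sum_\la\varphi(g_\la^0)$. As
$\varphi$ is $1$-Lipschitz, \eqref{propagation} gives for every typical row
\begin{equation}\label{hash}
  \E\min\Big(1,\Big|\hat U_i-\sum_\la\varphi(g_\la^0(i))\Big|\Big)\le2\theta,
\end{equation}
where the expectation is over the signs and the words.

\smallskip
{\em Step 5: the error.}
For all $\la$ and $i$,
$$
  \big|\varphi(g_\la^0(i))-\varphi((Tz_\la)_i)\big|
  \le3\theta\,2^s\,\Phi((Tz_\la)_i)+\theta^{-s}\,\Phi\big((f_\la-Tz_\la)_i\big).
$$
Indeed, if $|(f_\la-Tz_\la)_i|>\theta$, then the last term is at least $1$.
Otherwise the two arguments of $\varphi$ differ by at most $3\theta\le1/2$, by
\eqref{drift}, and both values vanish unless $|(Tz_\la)_i|>1/2$. We combine this
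with \eqref{rounding}, \eqref{hash} and the bounds on the numbers of exceptional
rows:
$$
  \E\sum_i\min(1,|U_i-\hat U_i|)
  \le C\big(\sqrt\eta+\theta L+\theta^{-s}\eta^{3/4}L\big)\,n.
$$
For small $\theta$ and then small $\eta_0$, this is at most $\d n/3$. So the
error is at most $\d n$ with probability at least $2/3$.

\smallskip
{\em Step 6: counting.}
For $|\omega|=k+1$ we have
$$
  H_\omega=\sum_{j:\,d_j\le k}c(\omega,j)\,2^{k-d_j}\tau_jT_j,
$$
where the $c(\omega,j)$ are integers with
$\sum_{|\omega|=k+1}\sum_j|c(\omega,j)|\le m_k$. The array $c$ determines
$\hat U$. By \eqref{particles}, with probability at least $2/3$,
\begin{equation}\label{weight}
  \sum_{\omega,j}|\omega|\,|c(\omega,j)|\le qn,\qquad\text{where }
  q=C\eta^{1/4}L.
\end{equation}
Let $\mathcal N$ be the set of the vectors $\hat U$ produced by all integer
arrays that satisfy \eqref{weight}. This set does not depend on the $z_\la$. By
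Step 5, it contains the required approximation to $U$.

By (L) and (H), at most $14\cdot2^{k+1}n$ columns have $d_j\le k$. For
$0<t\le1/2$ we have $\sum_{c\in\Z}t^{|c|}\le e^{3t}$. Give each array the weight
$q$ raised to the left hand side of \eqref{weight}. For $q\le1/2$, summing these
weights gives
$$
  |\mathcal N|\le q^{-qn}\exp\Big(42\,n\sum_{k\ge0}(2Bq)^{k+1}\Big).
$$
The number $B$ does not depend on $\eta$, while $q\to0$ as $\eta\to0$. Hence
$|\mathcal N|\le e^{\d n}$ if $\eta_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{t: split}}

We first construct a measure for one graded matrix.

\begin{lemma}\label{l: measure}
  Let $\gamma\in(0,1)$, and let $T$ be a graded matrix with $n$ rows, where
  $\eta$ is small enough in terms of $\ka$ and $\gamma$. Then the set
  $$
    K=\{v\in\R^n:\ |\ip{v}{\varphi(Tz)}|\le F(z)\text{ for all $z$}\}
  $$
  is such that $5K$ supports a symmetric measure $P$ with
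  $\sum_i\Delta(P,e_i)\le2\gamma n$.
\end{lemma}

\begin{proof}
The set $K$ is the polar of the symmetric convex hull $K_0$ of the vectors
$\varphi(Tz)/F(z)$, $z\ne0$. Since $\varphi\le\Phi$, we have
$B_\infty\subset K$. Let $N=\lceil4/\gamma^3\rceil$, and let $v$ be uniformly
distributed in $\{-N,\ldots,N\}^n$. By duality, the $\ell_1$ distance from $v$ to
$K$ is
$$
  {\rm dist}_1(v,K)=\max_{y\in B_\infty}\Big(\ip{v}{y}-\sup_{u\in K}\ip{u}{y}\Big).
$$
At a maximizer, $\sup_{u\in K}\ip{u}{y}\le\ip{v}{y}\le Nn$. By the bipolar
theorem, $y$ lies in the closure of $NnK_0$, which is contained in $2NnK_0$. So
$$
  {\rm dist}_1(v,K)\le\sup_{y\in Y}\ip{v}{y},\qquad\text{where }
  Y=B_\infty\cap2NnK_0.
$$

Each $y\in Y$ is a difference of two vectors of the form
$u=\sum_\la\mu_\la\varphi(Tz_\la)$, where $\mu_\la\ge0$ and
$\sum_\la\mu_\la F(z_\la)\le2Nn$. In particular, $\|u\|_1\le2Nn$. Fix
$\d\in(0,1)$ and let $R=18N/\d^2$. Take each $z_\la$ with an independent Poisson
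multiplicity of mean $R\mu_\la$, and let $U$ be the sum of $\varphi(Tz_\la)$ over
the resulting family. The expected total cost is at most $2RNn$. The variable
$U_i/R$ has mean $u_i$ and variance at most $u_i/R$. Hence
$\E\|U/R-u\|_1\le n\sqrt{2N/R}=\d n/3$. So some family has total cost at most
$6RNn$ and satisfies $\|U/R-u\|_1\le\d n$.

Apply Lemma~\ref{l: compress} with $L=6RN$. Consider the vectors
$(\hat U-\hat U')/R$ with $\hat U,\hat U'\in\mathcal N$, and truncate their
coordinates to $[-1,1]$. We get at most $e^{2\d n}$ points of $B_\infty$, and
every $y\in Y$ is within $\ell_1$ distance $6\d n$ of one of them. The standard
bound for the maximum of subgaussian variables now yields
$$
  \E\,{\rm dist}_1(v,K)\le(6\d+2\sqrt\d)\,Nn.
$$

Given $q\in(0,1/2)$, choose $\d$ so that this is at most $q^2n$. With
probability at least $1-q$, we have $v\in r+K$ for some $r$ with
$\|r\|_1\le qn$. Round the coordinates of $r$ towards zero. As
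$B_\infty\subset K$, we get $v\in r+2K$ with $r\in\Z^n$ and $\|r\|_1\le qn$. As
in Step 6 above, there are at most $q^{-qn}e^{3qn}$ such vectors $r$. So one
translate of $2K$ contains a set $S$ of at least
$(1-q)\,q^{qn}e^{-3qn}(2N+1)^n$ points of the discrete cube. For small
$q=q(\gamma)$, Lemma~\ref{l: smooth} applies to $S$, for every $n\ge1$. Finally,
$S-S+B_\infty\subset5K$.
\end{proof}

Now let $T$ be as in Theorem~\ref{t: split}. Adding zero rows, we can assume
that it has $m=2^{l_0+1}-1$ rows. Put
$$
  F_0(z)=\sum_{i=1}^m\Phi((Tz)_i)+\|z\|_1.
$$
Let $\gamma=\gamma(\ka,\e)$ be small, and let $\eta$ be given by
Lemma~\ref{l: measure}.

Consider an arbitrary probability vector $(p_i)$ on the rows, and number the rows
so that $p_1\ge p_2\ge\cdots$. Let $R_l=\{2^l,\ldots,2^{l+1}-1\}$. Grade the
matrices $T|_{R_l}$ by Lemma~\ref{l: grade}, and let $P$ be the product of the
measures given for them by Lemma~\ref{l: measure}. The costs for these matrices
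add up to at most $CF_0(z)$. So, for a constant $C_0=C_0(\ka)$, the measure $P$
is supported on the convex set
$$
  \mathcal K=\{v\in\R^m:\ |\ip{v}{\varphi(Tz)}|\le C_0F_0(z)\text{ for all $z$}\},
$$
which does not depend on $(p_i)$. By \eqref{condensation},
\begin{equation}\label{average}
  \sum_ip_i\,\Delta(P,e_i)\le\sum_lp_{2^l}\cdot2\gamma\,2^l\le4\gamma.
\end{equation}

It follows that a single symmetric measure $P$ on $\mathcal K$ satisfies
$\Delta(P,e_i)<5\gamma$ for all $i$. Indeed, consider all $a\in\R^m$ such that
$a_i\ge\Delta(P,e_i)$ for some symmetric measure $P$ on $\mathcal K$ and all $i$.
They form a convex set. If it were disjoint from $\{a:\max_ia_i<5\gamma\}$,
separation would give a probability vector $(p_i)$ with
$\sum_ip_ia_i\ge5\gamma$ on this set. This contradicts \eqref{average}.

Let $b=\lfloor1/(90\gamma)\rfloor$. By subadditivity, $\Delta(P,6be_i)\le1/3$ for
all $i$. Choose $\gamma$ so that $C_0/b\le\e/2$. For any set of rows $I$,
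Lemma~\ref{l: balance} applied to the vectors $be_i$, $i\in I$, gives signs with
$$
  \Big|\sum_{i\in I}\xi_i\,\varphi((Tz)_i)\Big|\le\frac\e2\,F_0(z)
  \qquad\text{for all $z$}.
$$
Split the set of all rows in two according to such signs, then split each part,
and so on. After $t$ rounds there are at most $2^t$ sets $\s$, and each satisfies
$$
  \sum_{i\in\s}\varphi((Tz)_i)
  \le2^{-t}\sum_{i=1}^m\varphi((Tz)_i)+\frac\e2\,F_0(z)
  \le\Big(2^{-t}+\frac\e2\Big)F_0(z).
$$
Take $t$ with $2/\e\le2^t<4/\e$. Since $\varphi(u)=1$ for $|u|\ge2$, this proves
\eqref{level}, and with it Theorem~\ref{t: split}.
\qed

\end{document}
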